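\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\sm}{\sigma}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\ld}{\lambda}
\newcommand{\Ld}{\Lambda}
\newcommand{\gm}{\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Extreme Values and Multiple Freezing in Circular Constellation Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A circular constellation ensemble consists of $M$ rigid radial rows of charges on $K$ concentric circles. We find the leading order in probability, as $M\to\infty$, of the maximum and the free energy of its logarithmic potential, for fixed positive charges with $\sum_kL_k^2\geq2$ and radii whose logarithms are separated by powers of $M$. The answers are those of Derrida's generalized random energy model, with a variance profile read off from the way the circles cluster. The potential can freeze at $K$ different temperatures, whereas a single circle gives only one. We also find the discrepancy of the angles, which follows a different rule.
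\end{abstract}

\section{Introduction}
\label{sec:intro}

Take $K$ concentric circles in the plane and $M$ rays leaving their common center. Wherever a ray meets the $k^{\rm th}$ circle, put a particle of charge $L_k$. The particles repel logarithmically and the rays are free to turn, so the $K$ particles on one ray move as a rigid body, called a \emph{constellation}. The resulting Gibbs measure is the Homogeneous Circular Constellation Ensemble of Wolff \cite{Wolff}. For unit charges and fixed $M$, it tends to the circular $\beta$-ensemble with $\beta=K^2$ when the circles merge, and to the one with $\beta=K$ when the ratios of consecutive radii tend to infinity.

We ask how large the potential generated by the particles can become between these two limits, when $M$ is large and the radii depend on $M$. We study three quantities:
\begin{enumerate}
\item \emph{The maximum} of the centered logarithmic potential $\Phi$, on each circle and in the whole plane.
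\item \emph{The free energy}, which is the growth exponent of the average of $e^{\gm\Phi}$ over a circle.
\item \emph{The discrepancy}, which is the largest error made in estimating the number of rays in a sector by its mean.
\end{enumerate}

One might expect an intermediate ensemble to behave like a $\beta$-ensemble with an intermediate $\beta$. It does not. For example, take $K\geq2$ circles with unit charges and radii $1+kM^{-\alpha}$, where $0<\alpha<1$. We will show that, in probability,
\[
\frac{\max\Phi}{\log M}\to\sqrt2\left(\alpha+\frac{1-\alpha}{\sqrt K}\right),
\qquad
\frac{\text{discrepancy}}{\log M}\to\frac{2\sqrt2}{\pi}\sqrt{\frac{\alpha}{K^2}+\frac{1-\alpha}{K}}.
\]
The first limit is a weighted arithmetic mean of its values in the two limiting ensembles, and the second is a weighted quadratic mean. Moreover, the free energy has two phase transitions, at $\gm=\sqrt2$ and $\gm=\sqrt{2K}$, while each limiting ensemble has one. The reason is that a group of nearby circles acts as a single circle on long wavelengths and as separate circles on short ones. Hence the variance of $\Phi$ is spread unevenly over the scales.

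The general results are stated in Section \ref{sec:results}. In Section \ref{sec:convex}, we show that the energy is convex in the ordered angles for all radii, and in Section \ref{sec:moments}, we use this to compute exponential moments. In Section \ref{sec:smooth}, we remove the smallest scales from the potential, and in Section \ref{sec:extremes}, we find the extreme values. The extreme values are obtained to leading order only, and we do not treat the linear or multicomponent ensembles of \cite{Wolff}.

\subsection{Historical context}
\label{ssec:hist}

The case of two circles with unit charges is due to Shum \cite{Shum}, who showed it to be a Pfaffian point process interpolating between $\beta=2$ and $\beta=4$. Wolff \cite{Wolff} defined the general ensembles and expressed their partition functions as Hyperpfaffians. In a related direction, G\"otze and Venker \cite{GV} and Venker \cite{Venker} proved bulk universality for log-gases whose interaction is modified by a fixed smooth function. Here the modification varies on scales which shrink with $M$.

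For a single circle, $\Phi$ is a multiple of the logarithm of the modulus of a characteristic polynomial. Fyodorov, Hiary, and Keating \cite{FHK} predicted the behavior of its maximum when $\beta=2$. They also predicted that the free energy \emph{freezes}, changing from a quadratic to a linear function of $\gm$ at one critical value. Arguin, Belius, and Bourgade \cite{ABB} proved the freezing and the leading order of the maximum. For general $\beta$, Chhaibi, Madaule, and Najnudel \cite{CMN} proved tightness of the recentered maximum, and Paquette and Zeitouni \cite{PZ} proved convergence in law. These results are much finer than ours when $K=1$, but they rely on determinantal structure or on a matrix model, and we know of neither for general constellations. Closest in spirit to this paper are the work of Lambert \cite{Lambert} on circular $\beta$-ensembles and that of Lambert, Lebl\'e, and Zeitouni \cite{LLZ} on the planar Coulomb gas, which obtain leading-order extremes from exponential moments. In all of these models, every scale contributes the same variance.

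\subsection{Random energy models and convexity}
\label{ssec:grem}

Unequal variances are the defining feature of Derrida's generalized random energy model, or GREM \cite{Derrida}. Its maximum and free energy are determined by a concave majorant \cite{CCP,BK}. Arguin and Ouimet \cite{AO} found the same rule for a Gaussian free field whose variance is modified scale by scale. In those models, the field is Gaussian and the variances are prescribed. In ours, they come from the geometry of an ordinary Coulomb interaction, and most of the work lies in proving that the field is sufficiently close to Gaussian.

Several of our tools come from elsewhere. Bounding a variance by combining the Brascamp--Lieb inequality \cite{BL} with a deterministic electrical flow is a method used by Pei \cite{Pei} for Riesz gases. We extend it to exponentially tilted measures and pair it with a matching lower bound, which identifies the exact constant. The estimate for small gaps (Lemma \ref{lem:small}) adapts an argument of Boursier \cite[Lemma 2.1]{Boursier}. The truncated second moment in Section \ref{sec:extremes} follows ideas of Kistler \cite{Kistler} and Berestycki \cite{Berestycki}. That exponential moments suffice for such arguments was observed in \cite{LOS,CFLW}.

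\subsection{The circular setup}
\label{ssec:setup}

Fix $K\geq1$ and a charge vector $\vec L=(L_1,\ldots,L_K)$ of positive real numbers. Let
\[
R_1=\sum_{k=1}^KL_k,\qquad \beta_*=\sum_{k=1}^KL_k^2.
\]
We assume throughout that $\beta_*\geq2$. This holds for all integer charges when $K\geq2$. Let $0<y_1<\cdots<y_K$ be radii, which may depend on $M\geq3$. The angles $\theta_1,\ldots,\theta_M\in[0,2\pi)$ have joint density proportional to
\begin{equation}\label{eq:density}
\prod_{n<m}\ \prod_{j,k=1}^K\left|y_je^{i\theta_m}-y_ke^{i\theta_n}\right|^{L_jL_k}.
\end{equation}
This is the Boltzmann factor of \cite[Section 9]{Wolff}, without the constant interactions inside each constellation. The \emph{centered logarithmic potential} is
\[
\Phi(z)=\sum_{m=1}^M\sum_{k=1}^KL_k\log\left|z-y_ke^{i\theta_m}\right|-M\sum_{k=1}^KL_k\log\max(|z|,y_k),
\]
in which the second term is the expectation of the first. The \emph{discrepancy} is
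\[
\mathcal D_M=\sup_{I}\left|\#\{m:\theta_m\in I\}-\frac{M|I|}{2\pi}\right|,
\]
where $I$ ranges over arcs.

Constants $C$ may change from line to line. They depend on $\vec L$ and on any parameters indicated, but never on $M$ or the radii. An event holds \emph{with high probability} if its probability tends to $1$ as $M\to\infty$. We write $|x|_M$ for the distance from $x$ to $M\Z$.

\section{Preliminary definitions}
\label{sec:prelim}

\subsection{Clusters}
\label{ssec:clusters}

We call the radii \emph{regular} if, for all $j\neq k$, the limit
\[
\alpha_{jk}=\lim_{M\to\infty}\frac{-\log|\log(y_j/y_k)|}{\log M}
\]
exists in $[-\infty,\infty]$. Every sequence of radii has a regular subsequence. Set $\alpha_{kk}=\infty$. The triangle inequality gives $\alpha_{jl}\geq\min(\alpha_{jk},\alpha_{kl})$, so for each $t\in[0,1)$, the condition $\alpha_{jk}>t$ is an equivalence relation on the circles. We call its classes the \emph{clusters at depth $t$}. They are the groups of circles which cannot be told apart at resolution $M^{-t}$. Define
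\[
Q_j(t)=\sum_{k:\,\alpha_{jk}>t}L_k,\qquad \beta(t)=\sum_{j=1}^KL_jQ_j(t).
\]
Thus $Q_j(t)$ is the charge of the cluster containing circle $j$, and $\beta(t)$ is the sum of the squares of the cluster charges. The step function $\beta(t)$ is non-increasing, with values in $[\beta_*,R_1^2]$.

\subsection{Variance profiles}
\label{ssec:profiles}

For a positive step function $\sm$ on $[0,1)$, let $\bs^2$ be the right derivative of the least concave majorant of $t\mapsto\int_0^t\sm^2$ on $[0,1]$. Then $\bs$ is a positive, non-increasing step function. We call its maximal intervals of constancy $[t_{l-1},t_l)$ the \emph{blocks}. By construction,
\begin{equation}\label{eq:hull}
\int_{t_{l-1}}^t\sm^2\leq\int_{t_{l-1}}^t\bs^2\quad\text{for }t_{l-1}\leq t\leq t_l,\text{ with equality at }t=t_l.
\end{equation}
Define the \emph{variance profile of circle $j$} and the function $\varphi$ by
\[
\sm_j(t)^2=\frac{Q_j(t)^2}{\beta(t)},\qquad
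\varphi(x)=\begin{cases}x^2/2&\text{if }0\leq x\leq\sqrt2,\\ \sqrt2\,x-1&\text{if }x\geq\sqrt2.\end{cases}
\]

For example, let $\vec L=(1,1,1)$, $\alpha_{12}=\alpha_{13}=1/3$, and $\alpha_{23}=2/3$. On the three thirds of $[0,1)$, the function $\beta$ takes the values $9,5,3$. The profile $\sm_2^2$ takes the decreasing values $1,\frac45,\frac13$, so $\bs_2=\sm_2$. The profile $\sm_1^2$ takes the values $1,\frac15,\frac13$, so $\bs_1^2$ takes the values $1,\frac4{15},\frac4{15}$.

\subsection{Displacements}
\label{ssec:disp}

Starting from a uniformly chosen constellation, list the angles counterclockwise and multiply them by $M/2\pi$. This gives points $x_1<\cdots<x_M<x_1+M$, which we extend by $x_{m+M}=x_m+M$. The quantities we study are unchanged by rotations, so we may rotate each configuration to arrange that
\[
x_m=m+u_m,\qquad\sum_{m=1}^Mu_m=0.
\]
The \emph{displacement vector} $u$ belongs to the space $\mathcal H$ of real $M$-periodic sequences with zero sum. We give $\mathcal H$ the inner product $\ip vz=\sum_{m=1}^Mv_mz_m$. The law of $u$ is invariant under shifts of the index, so $\E u_m=0$. For $r\geq1$, write
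\[
\nabla_rv_m=v_{m+r}-v_m,\qquad S_{m,r}=x_{m+r}-x_m=r+\nabla_ru_m.
\]
When $r\geq M$, we always have $r/2\leq S_{m,r}\leq2r$.

Let $\om_n=2\pi n/M$ and $\hat v(n)=\sum_{m=1}^Mv_me^{-i\om_nm}$. Define the \emph{modes} $\xi_n=\frac{2\pi}M\hat u(n)$ for $1\leq n<M/2$, and $\xi_{M/2}=\frac\pi M\hat u(M/2)$ if $M$ is even. Unless stated otherwise, sums over $n$ run over $1\leq n\leq M/2$. Then $\pi u_m=\re\sum_n\xi_ne^{i\om_nm}$. Finally, let
\[
d_{jk}=\frac M{2\pi}|\log(y_j/y_k)|,\qquad\beta_n=\sum_{j,k=1}^KL_jL_ke^{-\om_nd_{jk}}.
\]
The sequence $\beta_n$ is non-increasing, with values in $[\beta_*,R_1^2]$. If the radii are regular and $\log n/\log M\to t\in(0,1)$, where $t$ is none of the $\alpha_{jk}$, then
\begin{equation}\label{eq:running}
\sum_kL_ke^{-\om_nd_{jk}}\to Q_j(t),\qquad\beta_n\to\beta(t).
\end{equation}

\section{Statement of results}
\label{sec:results}

Recall that the charges are fixed and positive, with $\sum_kL_k^2\geq2$. Limits of random quantities are taken in probability as $M\to\infty$.

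\begin{thm}[Maximum and Free Energy of the Potential]\label{thm:main}
Suppose the radii are regular. For each $1\leq j\leq K$ and each $\gm>0$,
\[
\frac1{\log M}\max_{|z|=y_j}\Phi(z)\to\sqrt2\int_0^1\bs_j(t)\,dt,
\qquad
\frac1{\log M}\log\int_0^{2\pi}e^{\gm\Phi(y_je^{i\theta})}\frac{d\theta}{2\pi}\to\int_0^1\varphi\big(\gm\bs_j(t)\big)\,dt.
\]
Moreover,
\[
\frac1{\log M}\max_{z\in\C}\Phi(z)\to\sqrt2\,\max_{1\leq j\leq K}\int_0^1\bs_j(t)\,dt.
\]
\end{thm}

These are the GREM formulas. The free energy has one freezing transition for each block, at $\gm=\sqrt2/\bs_j$. In contrast, the next two statistics depend only on an average of $1/\beta(t)$.

\begin{thm}[Discrepancy and Characteristic Polynomial]\label{thm:disc}
Suppose the radii are regular, and let $\bar\beta=\big(\int_0^1dt/\beta(t)\big)^{-1}$. Then
\[
\frac{\mathcal D_M}{\log M}\to\frac2\pi\sqrt{\frac2{\bar\beta}},
\qquad
\frac1{\log M}\max_{|z|=1}\ \log\prod_{m=1}^M\left|z-e^{i\theta_m}\right|\to\sqrt{\frac2{\bar\beta}}.
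\]
\end{thm}

\begin{cor}[Equally Spaced Unit Charges]
Let $K\geq2$, $L_k=1$, and $y_k=1+kM^{-\alpha}$ with $0\leq\alpha\leq1$. Then the two limits displayed in Section \ref{sec:intro} hold, and the limiting free energy on each circle is
\[
\alpha\,\varphi(\gm)+(1-\alpha)\,\varphi\big(\gm/\sqrt K\big).
\]
\end{cor}

Indeed, $(\beta(t),\sm_j(t)^2)$ equals $(K^2,1)$ for $t<\alpha$ and $(K,1/K)$ for $t\geq\alpha$. With unequal charges, the maximum need not even lie between its values in the two limiting ensembles. For $\vec L=(2,1,1)$, the limit of $\max_\C\Phi/\log M$ is $\sqrt2$ when all three exponents equal $1$, and $2/\sqrt3$ when all three equal $0$. It is only $1$ when $\alpha_{23}=1$ and $\alpha_{12}=\alpha_{13}=0$.

\begin{cor}[Prescribed Freezing Temperatures]
Let $1=s_1>\cdots>s_K>0$ and $0=t_0<\cdots<t_K=1$. There is a $K$-fold ensemble with positive real charges whose limiting free energy on the outermost circle is $\sum_{k=1}^K(t_k-t_{k-1})\,\varphi(\gm s_k)$.
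\end{cor}

\begin{proof}
Take $y_K=1$ and $y_k=\exp(-M^{-t_k})$ for $k<K$. On $[t_{k-1},t_k)$, the clusters are $\{1\},\ldots,\{k-1\}$ and $\{k,\ldots,K\}$. There $\sm_K^2=q_k^2/(q_k^2+L_1^2+\cdots+L_{k-1}^2)$, where $q_k=L_k+\cdots+L_K$. Set $q_1=1$ and choose the charges in order. As $L_{k-1}$ increases from $0$ to $q_{k-1}$, this ratio moves continuously from $s_{k-1}^2$ to $0$, so we can make it equal to $s_k^2$. Finally, multiply all charges by a large constant. This ensures $\beta_*\geq2$ and leaves $\sm_K$ unchanged.
\end{proof}

Both theorems rest on the following estimate, which needs no assumption on the radii.

\begin{thm}[Gaussian Exponential Moments]\label{thm:moments}
Let $0<\ep<1$ and $\Ld>0$. Uniformly over all radii and all complex numbers $a_n$ with $|a_n|\leq\Ld\exp(-\om_nM^\ep)$,
\[
\log\E\exp\Big(\re\sum_na_n\xi_n\Big)=\frac12\sum_n\frac{|a_n|^2}{n\beta_n}+O\big(M^{-\ep/2}\big).
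\]
\end{thm}

\section{Convexity of the energy}
\label{sec:convex}

By \eqref{eq:density}, the vector $u$ has density proportional to $e^{-H(u)}$ on the simplex $\{u\in\mathcal H:S_{m,1}>0\text{ for all }m\}$, where
\[
H(u)=\sum_{1\leq n<m\leq M}w(x_m-x_n),\qquad w(s)=-\sum_{j,k}L_jL_k\log\left|\sin\frac{\pi(s+id_{jk})}M\right|.
\]
Define the even function
\[
W(s)=-\sum_{j,k}L_jL_k\log|s+id_{jk}|.
\]
The partial fraction expansion of $1/\sin^2$ gives $w''(s)=\sum_{l\in\Z}W''(s+lM)$. Therefore the Hessian of $H$ is the quadratic form
\begin{equation}\label{eq:hess}
\nabla^2H[v]=\sum_{m=1}^M\sum_{r=1}^\infty W''(S_{m,r})\,(\nabla_rv_m)^2.
\end{equation}

\subsection{The pair potential}

The terms of $W$ with $j\neq k$ are not convex on $(0,\infty)$. The full sum is, with bounds which do not depend on the radii.

\begin{lem}\label{lem:W}
For all $s>0$,
\[
\beta_*\leq-sW'(s)\leq R_1^2,\qquad\frac{\beta_*^2}{4R_1^2}\leq s^2W''(s)\leq R_1^2,\qquad|s^3W'''(s)|\leq2R_1^2.
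\]
\end{lem}

\begin{proof}
We have $-sW'(s)=\sum_{j,k}L_jL_k\,s^2/(s^2+d_{jk}^2)$, which gives the first claim. The upper bounds on $W''$ and $|W'''|$ follow from $|s+id_{jk}|\geq s$. For the remaining bound, let
\[
G(t)=\sum_{j,k}L_jL_k\cos(td_{jk}/s)=\Big|\sum_kL_k\exp\Big(\frac{itM\log y_k}{2\pi s}\Big)\Big|^2\in[0,R_1^2].
\]
Termwise integration gives $\int_0^\infty e^{-t}G\,dt=-sW'(s)$ and $\int_0^\infty te^{-t}G\,dt=s^2W''(s)$. Since $G\geq0$, for every $a>0$,
\[
s^2W''(s)\geq a\int_a^\infty e^{-t}G\,dt\geq a(\beta_*-aR_1^2).
\]
Take $a=\beta_*/(2R_1^2)$.
\end{proof}

\subsection{The Hessian at equal spacing}

For an integer $\ell\geq1$, let $A_\ell$ be the symmetric operator on $\mathcal H$ defined by
\[
\ip v{A_\ell v}=\sum_{m=1}^M\sum_{r\geq\ell}W''(r)(\nabla_rv_m)^2.
\]
It multiplies $\hat v(n)$ by $A_\ell(\om_n)$, where $A_\ell(\om)=2\sum_{r\geq\ell}W''(r)(1-\cos r\om)$. Write $A=A_1$, which is the Hessian at $u=0$, and define
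\[
V(\psi)=\ip\psi{A^{-1}\psi}.
\]

\begin{lem}\label{lem:symbol}
For $0<\om\leq\pi$,
\[
\frac1{A_\ell(\om)}\leq C\Big(\ell+\frac1\om\Big),\qquad A(\om)=\pi\om\sum_{j,k}L_jL_ke^{-\om d_{jk}}+O(\om^2).
\]
In particular, $\om/C\leq A(\om)\leq C\om$, and $1/A(\om_n)=1/(\pi\om_n\beta_n)+O(1)$.
\end{lem}

\begin{proof}
Let $N=\max(\ell,\lceil1/\om\rceil)\leq\ell+1/\om$. Then $\sum_{r=N}^{8N-1}(1-\cos r\om)\geq7N-\pi/\om\geq3N$. By Lemma \ref{lem:W}, $A_\ell(\om)\geq1/(CN)$.

For the second claim, we treat each term $\re(r+id)^{-2}$ of $W''(r)$ separately. If $d=0$, then $2\sum_{r\geq1}r^{-2}(1-\cos r\om)=\pi\om-\om^2/2$. If $d>0$, the Fourier transform of $s\mapsto\re(s+id)^{-2}$ is $-\pi q$, where $q(x)=|x|e^{-d|x|}$. Poisson summation gives
\[
2\sum_{r\geq1}\re(r+id)^{-2}(1-\cos r\om)=\pi q(\om)+\pi\sum_{l\geq1}\big[q(2\pi l+\om)+q(2\pi l-\om)-2q(2\pi l)\big].
\]
Since $|q''(x)|\leq Cde^{-dx/2}$ for $x>0$, the last sum is at most $C\om^2d\sum_{l\geq1}e^{-\pi dl/2}\leq C\om^2$ in absolute value.
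\end{proof}

Every expression $\re\sum_na_n\xi_n$ equals $\ip\psi u$ for a unique $\psi\in\mathcal H$. It satisfies $|\hat\psi(\pm n)|=\pi|a_n|$ for $n<M/2$, and $|\hat\psi(M/2)|\leq\pi|a_{M/2}|$ if $M$ is even. By Parseval's identity and Lemma \ref{lem:symbol},
\begin{equation}\label{eq:dict}
\|\psi\|^2\leq\frac{2\pi^2}M\sum_n|a_n|^2,\qquad V(\psi)=\sum_n\frac{|a_n|^2}{n\beta_n}+O\Big(\frac1M\sum_n|a_n|^2\Big).
\end{equation}

\subsection{Log-concave measures}

We will use three standard facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(F2)] If a real random variable $Y$ has a log-concave density, then $\|Y\|_{L^5}\leq C\|Y\|_{L^2}$ with an absolute constant \cite{Borell}. If also $Y>0$, then $\Var Y\leq(\E Y)^2$ (see the proof of \cite[Lemma 2.1]{Pei}).
\item[(F3)] If $u$ has density proportional to $e^{-U}$ on an open convex set, where $U$ is smooth with positive definite Hessian, then $\Var\ip\chi u\leq\E\ip\chi{(\nabla^2U)^{-1}\chi}$ for every vector $\chi$ \cite{BL}.
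\end{enumerate}

For $\psi\in\mathcal H$, let $\E_\psi$ and $\Var_\psi$ refer to the \emph{tilted} density, proportional to $e^{-H(u)+\ip\psi u}$. It is log-concave by \eqref{eq:hess} and Lemma \ref{lem:W}. Given $\chi\in\mathcal H$ and $\ell\geq1$, put $v=A_\ell^{-1}\chi$. For every $z\in\mathcal H$, the Cauchy--Schwarz inequality gives
\[
\ip\chi z^2=\Big(\sum_{m}\sum_{r\geq\ell}W''(r)\nabla_rv_m\nabla_rz_m\Big)^2\leq\nabla^2H[z]\,\sum_m\sum_{r\geq\ell}\frac{W''(r)^2}{W''(S_{m,r})}(\nabla_rv_m)^2.
\]
The last double sum therefore bounds $\ip\chi{(\nabla^2H)^{-1}\chi}$, and (F3) yields
\begin{equation}\label{eq:flow}
\Var_\psi\ip\chi u\leq\sum_m\sum_{r\geq\ell}W''(r)(\nabla_rv_m)^2\,\E_\psi\frac{W''(r)}{W''(S_{m,r})}.
\end{equation}

\section{Exponential moments}
\label{sec:moments}

Because $\E u=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\log\E e^{\ip\psi u}=\int_0^1(1-\ld)\Var_{\ld\psi}\ip\psi u\,d\ld.
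\end{equation}
It is thus enough to estimate variances under tilted measures.

\subsection{Rough bounds}

A tilt may stretch some gaps, which weakens the convexity. We avoid this difficulty by using only those terms of \eqref{eq:hess} whose length $r$ exceeds the stretching.

\begin{lem}\label{lem:rough}
If $\|\psi\|\leq\Ld$, then for all $\chi\in\mathcal H$ and $0\leq\ld\leq1$,
\[
\Var_{\ld\psi}\ip\chi u\leq C_\Ld\Big(V(\chi)+\big(1+V(\psi)\big)\|\chi\|^2\Big).
\]
Consequently, $\log\E e^{\ip\psi u}\leq C_\Ld(1+V(\psi))$.
\end{lem}

\begin{proof}
Define the continuous function
\[
\rho(\ld)=\max\Big(1+V(\psi),\ \max_{m,\,r<M}\big(\E_{\ld\psi}S_{m,r}-2r\big)\Big).
\]
For $r\geq\ell=\lceil\rho(\ld)\rceil$, we have $\E_{\ld\psi}S_{m,r}\leq3r$, and hence $\E_{\ld\psi}S_{m,r}^2\leq18r^2$ by (F1) and (F2). By Lemma \ref{lem:W}, the expectations in \eqref{eq:flow} are then bounded by a constant. Lemma \ref{lem:symbol} now gives
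\begin{equation}\label{eq:boot}
\Var_{\ld\psi}\ip\chi u\leq C\ip\chi{A_\ell^{-1}\chi}\leq C\big(V(\chi)+\rho(\ld)\|\chi\|^2\big).
\end{equation}
Taking $\chi=\psi$, we get $\Var_{\ld\psi}\ip\psi u\leq C_\Ld\rho$. Next, for $r<M$, take the vector $\chi$ with $\ip\chi u=\nabla_ru_m$. It has $\|\chi\|^2=2$ and
\begin{equation}\label{eq:Vgap}
V(\chi)\leq C\sum_n\frac{\min(1,rn/M)^2}n\leq C\log(r+1),
\end{equation}
so $\Var_{\ld\psi}S_{m,r}\leq C(r+\rho)$. The derivative of $\E_{\ld\psi}S_{m,r}$ in $\ld$ is the covariance of $S_{m,r}$ and $\ip\psi u$. Therefore
\[
\frac d{d\ld}\E_{\ld\psi}S_{m,r}\leq C_\Ld\sqrt{\rho(r+\rho)}\leq r+C'_\Ld\,\rho.
\]
Since $\E S_{m,r}=r$, integration gives $\rho(\ld)\leq1+V(\psi)+C_\Ld'\int_0^\ld\rho$. By Gr\"onwall's inequality, $\rho(\ld)\leq C_\Ld(1+V(\psi))$. Substitute this into \eqref{eq:boot}, and use \eqref{eq:taylor} for the last claim.
\end{proof}

\begin{lem}\label{lem:small}
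For all $\psi\in\mathcal H$ and all $m,r$, we have $\E_\psi S_{m,r}^{-5/2}\leq C(\E_\psi S_{m,r})^{-5/2}$.
\end{lem}

\begin{proof}
This is clear for $r\geq M$. Let $r<M$ and $S=S_{m,r}$. By \eqref{eq:hess}, $H-W(S)$ is still convex. By (F1), the density of $S$ on $(0,M)$ is then $p=e^{-W}q$ with $q$ log-concave. Let $a=\frac12\E_\psi S$, and let $-\kappa$ be the right derivative of $\log q$ at $a$.

We claim $\kappa a\leq2R_1^2$. Otherwise, on $[a,M)$ we would have $(\log p)'\leq R_1^2/a-\kappa\leq-\kappa/2$. The probability that $S>a+t$ would be at most $e^{-\kappa t/2}$, giving the contradiction $2a=\E_\psi S\leq a+2/\kappa<2a$.

Now let $s\leq t\leq a$. By concavity and the claim, $q(s)\leq e^{2R_1^2}q(t)$. Since $-sW'(s)\geq\beta_*\geq2$ for all $s$, we also have $e^{-W(s)}\leq(s/t)^2e^{-W(t)}$. Hence $p(s)\leq C(s/t)^2p(t)$. Averaging over $t\in[a/2,a]$ gives $p(s)\leq Cs^2/a^3$ for $s\leq a/2$, and so $\E_\psi S^{-5/2}\leq Ca^{-5/2}$.
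\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

In this subsection, constants may depend on $\Ld$. Write $\re\sum_na_n\xi_n=\ip\psi u$. By \eqref{eq:dict},
\[
\|\psi\|^2\leq CM^{-\ep},\qquad V(\psi)=\sum_n\frac{|a_n|^2}{n\beta_n}+O(M^{-\ep})\leq C\log M.
\]
By \eqref{eq:taylor}, it suffices to show that $\Var_{\ld\psi}\ip\psi u=V(\psi)+O(M^{-\ep/2})$ uniformly for $0\leq\ld\leq1$.

First, we compare the random coefficients in \eqref{eq:hess} with their values at equal spacing. Let $S=S_{m,r}$, and note that $S-r$ is $M$-periodic in $r$. By Lemma \ref{lem:rough} and \eqref{eq:Vgap}, both $S$ and $\ip\psi u$ have variance at most $C\log M$ under each of the tilts $\ld\psi$. Together with (F2), this gives
\[
\Big|\frac d{d\ld}\E_{\ld\psi}S\Big|\leq C\min\Big(\log M,\ \sqrt{\log M}\ \E_{\ld\psi}S\Big).
\]
The first bound shows $\E_{\ld\psi}(S-r)^2\leq C\log^2M$, so the $L^5$ norm of $S-r$ is at most $C\log M$. The second shows $\E_{\ld\psi}S\geq re^{-C\sqrt{\log M}}$, so Lemma \ref{lem:small} gives $\E_{\ld\psi}(r/S)^{5/2}\leq e^{C\sqrt{\log M}}$. By Lemma \ref{lem:W},
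\[
\left|\frac{W''(S)}{W''(r)}-1\right|+\left|\frac{W''(r)}{W''(S)}-1\right|\leq C\,\frac{|S-r|}r\Big(1+\frac{r^2}{S^2}+\frac Sr\Big).
\]
(Use the bound on $W'''$ when $r/2\leq S\leq2r$, and the two bounds on $W''$ otherwise.) Apply H\"older's inequality, with exponents $5$ and $5/4$, to the term containing $r^2/S^2$. We find that the tilted expectation of the left side is at most $e^{C\sqrt{\log M}}/r$.

Next, let $v=A^{-1}\psi$, so that $\sum_{m,r}W''(r)(\nabla_rv_m)^2=V(\psi)$. For either choice of sign,
\begin{equation}\label{eq:sandwich}
\left|\sum_{m,r}W''(r)(\nabla_rv_m)^2\,\E_{\ld\psi}\left[\Big(\frac{W''(S_{m,r})}{W''(r)}\Big)^{\pm1}\right]-V(\psi)\right|\leq Ce^{C\sqrt{\log M}}\sum_{r\geq1}\frac{\|\nabla_rv\|^2}{r^3}.
\end{equation}
For $1\leq n\leq M/2$, we have $\sum_rr^{-3}(1-\cos r\om_n)\leq C\om_n^2\log M$ and $|\hat v(n)|\leq C|\hat\psi(n)|/\om_n$. Hence the sum on the right is at most $C\|\psi\|^2\log M$, and the right side is $O(M^{-\ep/2})$. With the minus sign, \eqref{eq:sandwich} and \eqref{eq:flow} give the required upper bound on the variance.

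For the lower bound, we use the Cram\'er--Rao argument. The tilted density $p$ is the product of $\prod_{n<m}\sin(\pi(x_m-x_n)/M)^{\beta_*}$ and a smooth positive function. As $\beta_*\geq2$, it is $C^2$ on the closed simplex, and both $p$ and $\nabla p$ vanish on the boundary. Let $Y=-\partial_v\log p$. Integration by parts gives
\[
\E_{\ld\psi}Y=0,\qquad\E_{\ld\psi}\big[Y\ip\psi u\big]=\ip\psi v=V(\psi),\qquad\E_{\ld\psi}Y^2=\E_{\ld\psi}\nabla^2H[v].
\]
Expanding $\Var_{\ld\psi}(\ip\psi u-Y)\geq0$ and using \eqref{eq:sandwich} with the plus sign, we obtain
\[
\Var_{\ld\psi}\ip\psi u\geq2V(\psi)-\E_{\ld\psi}\nabla^2H[v]=V(\psi)+O(M^{-\ep/2}).
\]
This proves Theorem \ref{thm:moments}.\qed

\section{Smoothing the potential}
\label{sec:smooth}

For $\im\zeta>0$, define
\[
F(\zeta)=\sum_{m=1}^M\log\left(1-e^{2\pi i(\zeta-x_m)/M}\right),\qquad h(\zeta)=\re F(\zeta).
\]
The function $h$ extends to the real axis, with value $-\infty$ at the points $x_m$. On the $j^{\rm th}$ circle,
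\begin{equation}\label{eq:Phij}
\Phi_j(x):=\Phi\big(y_je^{2\pi ix/M}\big)=\sum_kL_k\,h(x+id_{jk}).
\end{equation}
We compare $F$ with the following linear function of $u$:
\[
T_d(x)=\sum_ne^{-\om_nd}\xi_ne^{i\om_nx},\qquad d\geq0.
\]
Fix $0<\ep<1$, and set $D=M^\ep$. By \eqref{eq:dict} and Lemma \ref{lem:rough}, $\E e^{\pm u_m}\leq M^C$. Hence $\max_m|u_m|\leq\log^2M$ with high probability.

\begin{lem}\label{lem:linear}
On the event $\max_m|u_m|\leq\log^2M$, we have $F(x+id)=iT_d(x')+o(1)$, uniformly over $d\geq D$ and real $x,x'$ with $|x-x'|\leq2\log^2M$.
\end{lem}

\begin{proof}
We have $F(x+id)=\sum_mf(x-x_m)$, where
\[
f(s)=-\sum_{n=1}^\infty\frac1ne^{-\om_nd}e^{i\om_ns},\qquad|f''(s)|=\frac{(\pi/M)^2}{|\sin(\pi(s+id)/M)|^2}\leq\frac C{|s|_M^2+d^2}.
\]
Expand $f(x-x_m)$ to first order about $x'-m$. The increment $x-x'-u_m$ is at most $3\log^2M$ in size, so the remainders sum to $O(\log^4M/d)$. The sum $\sum_mf(x'-m)=\log(1-e^{2\pi i(x'+id)})$ and its derivative in $x'$ are both $O(e^{-2\pi d})$. What remains is
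\[
-\sum_mf'(x'-m)u_m=\frac{2\pi i}M\sum_{n=1}^\infty e^{-\om_nd}\hat u(n)e^{i\om_nx'}=iT_d(x')+O\big(M^2e^{-\pi d}\big).\qedhere
\]
\end{proof}

Near the real axis, no such expansion is possible, since $h$ is unbounded below. However, concavity still bounds $h$ from above by a linear function of $u$.

\begin{lem}\label{lem:micro}
For every $\delta>0$, there is $\ep_0>0$ such that for each $0<\ep\leq\ep_0$, the following hold with high probability:
\begin{enumerate}
\item $|T_0(x)-T_D(x)|\leq\delta\log M$ for all $x\in\frac12\Z$.
\item $h(\zeta)\leq h(\zeta+iD)+2\delta\log M$ whenever $\im\zeta\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
The real and imaginary parts of $T_0(x)-T_D(x)$ each have the form $\ip\psi u=\re\sum_na_n\xi_n$ with $|a_n|\leq\min(1,2\pi nM^{\ep-1})$. By \eqref{eq:dict}, $\|\psi\|\leq\pi$ and $V(\psi)\leq C(1+\ep\log M)$. Apply Lemma \ref{lem:rough} to $\pm6\psi/\delta$. By Markov's inequality,
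\[
\Prob\big(|\ip\psi u|>\tfrac\delta2\log M\big)\leq C_\delta M^{-3+C_\delta\ep},
\]
where $C_\delta$ does not depend on $\ep$. If $C_\delta\ep\leq1$, a union bound over the $2M$ values of $x$ in a period proves the first claim.

For the second, let $x_l<x<x_{l+1}$ and $x'=l+\frac12$. The function $f_0(s)=\log(2\sin(\pi s/M))$ is concave on $(0,M)$, and $h(x)=\sum_{m=l+1}^{l+M}f_0(x_m-x)$. Bound the $m^{\rm th}$ term by the tangent line at $m-x'$. We have $\sum_mf_0(m-x')=\log2$, and $\sum_mf_0'(m-x')=0$ by symmetry. Therefore
\[
h(x)\leq\log2+\frac\pi M\sum_{m=l+1}^{l+M}u_m\cot\frac{\pi(m-x')}M=\log2+\re\big(iT_0(x')\big).
\]
The equality holds because $\cot(\pi s/M)=\sum_{n=1}^{M-1}\sin\om_ns$ for $s\in\Z+\frac12$, and the terms $n$ and $M-n$ of this sum agree. By the first claim and Lemma \ref{lem:linear}, the right side is at most $h(x+iD)+\delta\log M+O(1)$ with high probability, for all $x$ at once. This proves the second claim for real $\zeta$.

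Finally, let $P(z)=\prod_m(1-ze^{-2\pi ix_m/M})$ and $q=e^{-2\pi D/M}$. Then $h(\zeta)-h(\zeta+iD)=\log|P(z)/P(qz)|$ at $z=e^{2\pi i\zeta/M}$. This ratio is holomorphic near the closed unit disc, so the maximum principle extends the bound to $\im\zeta>0$.
\end{proof}

\section{Extreme values}
\label{sec:extremes}

\subsection{The smoothed field}

Let $\sm$ be a positive step function on $[0,1)$, and write $\tau_n=\log n/\log M$. For each $M$, let $(b_n)$ be a non-increasing positive sequence, bounded independently of $M$. Assume that, for all but finitely many $t\in(0,1)$, we have $b_n^2/\beta_n\to\sm(t)^2$ whenever $\tau_n\to t$. Fix $\nu\in\C$ with $|\nu|=1$. For a real step function $g$ on $[0,1)$, define
\[
X^g(x)=\re\sum_n\nu\,g(\tau_n)\,b_ne^{-\om_nD}\xi_ne^{i\om_nx},
\]
and write $X=X^1$.

\begin{lem}\label{lem:grem}
Let $\gm>0$. There is $C=C_{\sm,\gm}$ such that for each $0<\ep<1$, with high probability,
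\[
\left|\frac{\max_xX(x)}{\log M}-\sqrt2\int_0^1\bs\right|\leq C\ep,\qquad
\left|\frac1{\log M}\log\int_0^Me^{\gm X(x)}\frac{dx}M-\int_0^1\varphi(\gm\bs)\right|\leq C\ep.
\]
\end{lem}

\begin{proof}
For step functions $g$ and $\tilde g$, define
\[
\mathcal C_{g,\tilde g}(x)=\sum_n\frac{g(\tau_n)\tilde g(\tau_n)\,b_n^2e^{-2\om_nD}}{n\beta_n}\cos\om_nx.
\]
By Theorem \ref{thm:moments}, uniformly in $x$ and $x'$,
\begin{equation}\label{eq:two}
\log\E e^{X^g(x)+X^{\tilde g}(x')}=\tfrac12\mathcal C_{g,g}(0)+\tfrac12\mathcal C_{\tilde g,\tilde g}(0)+\mathcal C_{g,\tilde g}(x-x')+o(1).
\end{equation}
By dominated convergence,
\begin{equation}\label{eq:diag}
\mathcal C_{g,\tilde g}(0)=\Big(\int_0^{1-\ep}g\tilde g\sm^2+o(1)\Big)\log M.
\end{equation}
The $n^{\rm th}$ coefficient of $\mathcal C_{g,\tilde g}$ is $1/n$ times a sequence whose supremum and total variation are bounded independently of $M$. The partial sums of $\cos\om_nx$ are $O(M/|x|_M)$. Summation by parts therefore gives
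\begin{equation}\label{eq:off}
\mathcal C_{g,\tilde g}(x)=O\big(M^{1-t}/|x|_M\big)\qquad\text{if }g\tilde g=0\text{ on }[0,t).
\end{equation}
Let $g^*=\min(\gm,\sqrt2/\bs)$, which is constant on each block.

\medskip\noindent\emph{Upper bounds.} For the right endpoint $t_l$ of a block, let $g=\mathbf 1_{[0,t_l)}/\bs$. By \eqref{eq:hull}, \eqref{eq:two}, and \eqref{eq:diag}, $\E e^{\pm\sqrt2X^g(x)}\leq M^{t_l+o(1)}$. For any $\delta>0$, it follows that
\[
\Prob\big(|X^g(x)|>(\sqrt2t_l+\delta)\log M\big)\leq M^{-t_l-\sqrt2\delta+o(1)}.
\]
Now $X^g$ is a trigonometric polynomial of degree at most $M^{t_l}$. By Bernstein's inequality, $\max|X^g|$ is within a factor $1+o(1)$ of its maximum on $\lceil M^{t_l}\log M\rceil$ equally spaced points. A union bound gives $\max X^g\leq(\sqrt2t_l+2\delta)\log M$ with high probability.

If $g\bs$ is non-negative, non-increasing, and constant on blocks, then $g$ is a non-negative combination of the functions just considered. Hence, for every $\delta>0$, with high probability,
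\begin{equation}\label{eq:upper}
\max X^g\leq\Big(\sqrt2\int_0^1g\bs+\delta\Big)\log M.
\end{equation}
Taking $g=1$ bounds the maximum. For the free energy, write
\[
\int_0^Me^{\gm X}\frac{dx}M\leq\exp\big(\max X^{\gm-g^*}\big)\int_0^Me^{X^{g^*}}\frac{dx}M.
\]
Since $(\gm-g^*)\bs=(\gm\bs-\sqrt2)_+$, we may apply \eqref{eq:upper} to the first factor. We apply Markov's inequality to the second. Up to an arbitrarily small error, the resulting exponent of $M$ is at most
\[
\int_0^1\Big(\sqrt2\,(\gm\bs-\sqrt2)_++\tfrac12\min(\gm\bs,\sqrt2)^2\Big)=\int_0^1\varphi(\gm\bs).
\]

\medskip\noindent\emph{Lower bounds.} Fix $0<\eta<1$ and $0<\delta<\eta^2/4$ with $1/\delta\in\Z$, and let $\mathcal T=\{\delta,2\delta,\ldots,1\}$. Define
\[
g=(1-\eta)g^*\mathbf 1_{[\eta,1)},\qquad g_t=g\mathbf 1_{[0,t)},\qquad\Gamma(t)=\int_0^{1-\ep}g_t^2\sm^2,\qquad\mu=\int_0^{1-\ep}g\sm^2.
\]
By \eqref{eq:hull} and $g^*\bs\leq\sqrt2$, we have $\Gamma(t)\leq2(1-\eta)t$. Let $\mathcal G_x$ be the event that
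\[
X(x)\geq(\mu-\delta)\log M\qquad\text{and}\qquad X^{g_t}(x)\leq(\Gamma(t)+\delta)\log M\ \text{ for all }t\in\mathcal T.
\]
Put
\[
Z(x)=\exp\big(X^g(x)-\tfrac12\mathcal C_{g,g}(0)\big),\qquad\mathcal Z=\int_0^MZ(x)\mathbf 1_{\mathcal G_x}\frac{dx}M.
\]
We will show that $\mathcal Z\to1$ in $L^2$.

By \eqref{eq:two}, $\E Z(x)=1+o(1)$. For $s>0$, the indicator of the complement of $\mathcal G_x$ is at most
\[
M^{s(\mu-\delta)}e^{-sX(x)}+\sum_{t\in\mathcal T}M^{-s(\Gamma(t)+\delta)}e^{sX^{g_t}(x)}.
\]
By \eqref{eq:two} and \eqref{eq:diag}, each of these terms, multiplied by $Z(x)$, has expectation at most $M^{Cs^2-s\delta+o(1)}$. Choosing $s$ small shows that $\E\mathcal Z\to1$.

For the second moment, first suppose $|x-x'|_M\geq M^{1-\eta/2}$. Since $g$ vanishes on $[0,\eta)$, \eqref{eq:two} and \eqref{eq:off} give $\E[Z(x)Z(x')]=1+o(1)$. To every other pair $(x,x')$, assign the smallest $t\in\mathcal T$ with $|x-x'|_M\geq M^{1-t}$, or $t=1$ if there is none. Then $t>\eta/2$, and the pairs assigned to $t$ form a fraction at most $2M^{-t+\delta}$ of all pairs. For such a pair, $\mathcal C_{g,g-g_t}(x-x')=O(1)$. This follows from \eqref{eq:off} if $t<1$, and from $g_1=g$ if $t=1$. Using the bound on $X^{g_t}(x')$ in $\mathcal G_{x'}$, we get
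\[
\E\big[Z(x)Z(x')\mathbf 1_{\mathcal G_{x'}}\big]\leq M^{\Gamma(t)+\delta}\,e^{-\mathcal C_{g,g}(0)}\,\E e^{X^g(x)+X^{g-g_t}(x')}=M^{\Gamma(t)/2+\delta+o(1)}.
\]
The pairs assigned to $t$ therefore contribute at most $M^{2\delta-\eta t+o(1)}$ to $\E\mathcal Z^2$. This tends to $0$, because $\eta t>\eta^2/2>2\delta$. Hence $\E\mathcal Z^2\leq1+o(1)$, and $\mathcal Z\to1$ in $L^2$.

On $\mathcal G_x$, we have $Z(x)\leq M^{\Gamma(1)/2+\delta+o(1)}$. Thus, with high probability, $\mathcal G_x$ holds for a fraction at least $M^{-\Gamma(1)/2-2\delta}$ of the points $x\in[0,M)$. In that case,
\[
\max X\geq(\mu-\delta)\log M,\qquad\int_0^Me^{\gm X}\frac{dx}M\geq M^{\gm(\mu-\delta)-\Gamma(1)/2-2\delta}.
\]
Let $\eta\to0$, so that $\delta\to0$ as well. By \eqref{eq:hull},
\[
\gm\mu-\tfrac12\Gamma(1)\to\int_0^{1-\ep}\big(\gm g^*-\tfrac12(g^*)^2\big)\sm^2=\int_0^1\big(\gm g^*-\tfrac12(g^*)^2\big)\bs^2+O(\ep)=\int_0^1\varphi(\gm\bs)+O(\ep).
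\]
This is the lower bound for the free energy. For the maximum, run the argument with $\gm=\sqrt2/\min\bs$. Then $g^*=\sqrt2/\bs$, and $\mu\to\sqrt2\int_0^1\bs+O(\ep)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\delta>0$, and take $\ep\leq\ep_0$ as in Lemma \ref{lem:micro}. With $\Phi_j$ as in \eqref{eq:Phij}, define
\[
\Phi_j^D(x)=\sum_kL_k\,h\big(x+i(d_{jk}+D)\big).
\]
Comparing Fourier coefficients, we see that $\Phi_j^D$ is the convolution of $\Phi_j$ with a Poisson kernel, which is a probability density. By this and Jensen's inequality,
\[
\max\Phi_j^D\leq\max\Phi_j,\qquad\int_0^Me^{\gm\Phi_j^D}dx\leq\int_0^Me^{\gm\Phi_j}dx.
\]
In the other direction, Lemma \ref{lem:micro} gives $\Phi_j\leq\Phi_j^D+2\delta R_1\log M$ everywhere, with high probability.

By Lemma \ref{lem:linear}, with high probability $\Phi_j^D=X+o(1)$ uniformly, where $X$ is defined by $\nu=i$ and $b_n=\sum_kL_ke^{-\om_nd_{jk}}$. By \eqref{eq:running}, Lemma \ref{lem:grem} applies with $\sm=\sm_j$. Letting $\ep\to0$ and then $\delta\to0$ proves both limits on the $j^{\rm th}$ circle.

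Finally, $\Phi$ is upper semicontinuous on the Riemann sphere and harmonic off the $K$ circles, including at infinity. Its maximum is therefore attained on one of the circles.\qed

\subsection{Proof of Theorem \ref{thm:disc}}

Take $b_n=1$, so that $\sm(t)^2=1/\beta(t)$. This function is non-decreasing, so its integral is convex, and the least concave majorant is the chord. Hence $\bs^2=1/\bar\beta$. The claim about the characteristic polynomial follows from the preceding proof, with $h(x)$ in place of $\Phi_j(x)$.

For the discrepancy, let $l\leq m<l+M$. The arc $[x_l,x_m]$ contains $m-l+1$ points, which exceeds its length by $1+u_l-u_m$. A deficit on one arc is an excess on its complement. Therefore
\[
\mathcal D_M=1+\max_mu_m+\max_m(-u_m).
\]
Recall that $\pi u_m=\re T_0(m)$. With high probability, this is within $\delta\log M$ of $\re T_D(m)$ for all $m$, by Lemma \ref{lem:micro}. Applying Lemma \ref{lem:linear} with $x'=x$ and with $x'=\lfloor x\rfloor$, we also have $T_D(x)=T_D(\lfloor x\rfloor)+o(1)$ uniformly in $x$. Now use Lemma \ref{lem:grem} with $\nu=\pm1$, and let $\ep\to0$ and then $\delta\to0$. We obtain
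\[
\frac{\max_m(\pm\pi u_m)}{\log M}\to\sqrt{\frac2{\bar\beta}}
\]
for each sign, which completes the proof.\qed

\end{document}
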